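# Minimax Soft-Truncated Quantization for Distributed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated gradient quantizers are usually tuned to an assumed gradient distribution. We ask which element-wise quantizer makes distributed SGD converge fastest when the noise is only known to be symmetric with bounded variance, and we answer this for every number of levels. The answer is stochastic rounding preceded by a soft truncation that solves a Riccati equation. On quadratic objectives, the resulting asymptotic error constant is minimax among all fixed encoders and all server rules. Relative to uncompressed SGD, the minimax efficiency is exactly $1/3$ with one bit, about $0.596$ with three levels, and $1-(\sqrt3\pi+o(1))/s^2$ with $s+1$ levels. The same factor appears in a convergence guarantee for smooth non-convex objectives. Hard truncation is strictly worse. Its best one-bit efficiency is $4/27$, and its loss is at least of order $(\ln s)^2/s^2$ wherever the levels are placed.

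## I. Introduction

In distributed stochastic gradient descent (SGD), clients send gradients to a server in every round, and quantization is a standard way to shorten these messages [2], [3]. A quantizer with finitely many outputs must decide both what to do with large inputs and where to place its levels.

Yan et al. [1] treat the two decisions together. They clip each gradient element to $[-\alpha,\alpha]$ and round it stochastically on a non-uniform grid. Assuming a Laplace law, they choose the threshold and the grid to minimize a convergence bound. They stress that the objective is convergence rather than distortion, but the quantizer enters their bound only through its mean squared error. If the Laplace assumption is dropped, that bound can no longer show that compression is nearly free: with rare large inputs, the clipping error approaches the entire noise variance.

We keep symmetry and bounded variance, drop the Laplace assumption, and optimize the convergence constant itself. **How much of the speed of SGD can one fixed $b$-bit quantizer retain for all such noise, and is clipping the right first stage?**

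The closest idea is Huber's minimax theory of location estimation [4], which was carried over to stochastic approximation in [5], [6]. Its optimality condition involves the expression $2\psi'-\psi^2$, and our differential equation is a quantized form of it. Jakovetić et al. [7] analyze SGD with a given nonlinearity under symmetric noise. Poor and Thomas [8] design robust quantizers for detection in contaminated noise.

Sharp one-bit results mostly assume a known noise shape. They include identical probabilistic quantizers [9], adaptive thresholds [10], [11], and unbiased codes with shared randomness [12]. For moment classes, adaptive one-bit estimation is understood up to constant factors [13]. Hodges and Lehmann [14] showed that the sign test has efficiency at least $1/3$ for unimodal noise, but its efficiency can be zero without unimodality. To our knowledge, the minimax constant studied here has not been determined before.

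Our contributions are as follows.

- We construct a soft-truncated quantizer for any set of levels and prove convergence guarantees that are uniform over the noise law.
- We prove a matching lower bound for arbitrary fixed encoders and arbitrary servers. It holds even if the noise is promised to be bell-shaped.
- We evaluate the optimum for two and three levels, and find its sharp behavior as the number of levels grows.
- We determine the cost of using hard truncation instead.

## II. Problem Formulation

A server and $N$ clients minimize $F:\mathbb R^d\to\mathbb R$. In round $t=1,2,\dots$, the server broadcasts $\theta_t$ and client $i$ computes
$$g_t^{(i)}=\nabla F(\theta_t)+\sigma\xi_t^{(i)} .$$
The scale $\sigma$ is known. Let $\mathcal P$ be the set of symmetric laws on $\mathbb R$ with variance at most one.

**Assumption 1 (Symmetric Noise).** Given the past, the vectors $\xi_t^{(i)}$ are independent across clients, and all their elements have one unknown law $P\in\mathcal P$. Elements of the same vector may be dependent.

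**Assumption 2 (Smoothness).** The gradient of $F$ is $\nu$-Lipschitz, and $F(\theta_1)-\inf F\le D$.

Symmetry is imposed here on the noise, whereas [1] imposes it on the gradient elements themselves.

Each element is encoded by one of $s+1$ symbols, so $b$ bits correspond to $s=2^b-1$. A *fixed encoder* is a family of measurable functions $W_0,\dots,W_s\ge0$ that sum to one. On input $x$ it sends $k$ with probability $W_k(x)$, using fresh private randomness. As in the algorithm of [1], all clients use the same encoder in all rounds. A *protocol* consists of a fixed encoder and an arbitrary, possibly randomized, rule that computes each $\theta_t$ from the earlier messages.

To compare protocols exactly, take $d=\sigma=1$ and $F(\theta)=\frac12(\theta-\theta^*)^2$, and define
$$\mathcal R_s=\inf_{\text{protocols}}\ \limsup_{T\to\infty}\ \sup_{|\theta^*|\le1,\ P\in\mathcal P} NT\,\mathbb E|\nabla F(\theta_T)|^2. \tag{1}$$
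Without compression this constant is $1$. Hence $1/\mathcal R_s$ is the best efficiency that $s+1$ symbols can guarantee.

## III. Soft-Truncated Quantizer for Distributed SGD

We first describe the two stages of the quantizer and then analyze the resulting algorithm. Throughout, $\varphi$ is the standard normal density.

**Stochastic Rounding.** A *level set* is a set $\mathcal L=\{-M=l_0<\dots<l_n=M\}$. Its interior points need not be symmetric. For $u\in[l_{k-1},l_k]$, let $\mathcal Q_{\mathcal L}[u]$ be the random endpoint of this interval with mean $u$. Its variance is $v(u)=(u-l_{k-1})(l_k-u)$. Its symmetrized second moment is
$$h(u)=u^2+\tfrac12\big(v(u)+v(-u)\big).$$
The function $h$ is even, convex and piecewise linear, and $h(M)=M^2$.

**Soft Truncation.** The levels determine the first stage through the Riccati-type equation
$$2y'(x)=h(y(x))+a-x^2,\qquad y(0)=0. \tag{2}$$

**Lemma 1 (Truncation Curve and Extremal Noise).** *For each level set there is a unique $a=a(\mathcal L)$ for which the solution of (2) increases to $M$ and reaches it with zero slope. This happens at $\alpha=\sqrt{M^2+a}$. Extend $y$ by the constant $M$ beyond $\alpha$, and then to an odd function. Then*
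$$2y'(x)-h(y(x))\ge a-x^2\qquad\text{for all }x. \tag{3}$$
*Moreover, define the density*
$$p_{\mathcal L}(x)\propto \mathbf 1\{|x|\le\alpha\}\exp\Big(-\frac12\int_0^{|x|}h'(y(t))\,dt\Big).$$
*Every Lipschitz function $\chi:\mathbb R\to[-M,M]$ satisfies*
$$\int\big(2\chi'-h(\chi)+x^2\big)\,p_{\mathcal L}\,dx\le a(\mathcal L). \tag{4}$$

The proof is in Appendix A. By (4), $a(\mathcal L)$ is the largest constant for which any such curve satisfies (3). The density $p_{\mathcal L}$ is log-concave and piecewise exponential. It is uniform for two levels, and it is a truncated Laplace density for $\{-M,0,M\}$.

Let $Z$ be standard normal. Integrating (3) and using $\mathbb Ey'(Z)=\mathbb E[Zy(Z)]$ gives
$$2-a(\mathcal L)\ge\mathbb E(y(Z)-Z)^2+\mathbb E\,v(y(Z))\ge0. \tag{5}$$

When $a=a(\mathcal L)>0$, put
$$\rho=\rho(\mathcal L)=a^2/4,\qquad \lambda=\sqrt{a/2},\qquad \mathcal T(x)=\lambda\, y(\lambda x).$$
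Let $\tilde h$ be the function $h$ of the scaled level set $\lambda\mathcal L$. Then (3) becomes
$$2\mathcal T'(x)\ge \tilde h(\mathcal T(x))+\rho\,(2-x^2). \tag{6}$$

> **Algorithm 1: Soft-Truncated Quantized SGD**
>
> **Input:** a level set $\mathcal L$ with $a(\mathcal L)>0$, steps $\eta_t$, and an initial point $\theta_1$. In each round $t$:
>
> 1. Client $i$ computes $\hat g_t^{(i)}=\sigma\,\mathcal Q_{\lambda\mathcal L}[\mathcal T(g_t^{(i)}/\sigma)]$ element-wise and sends the level indices.
> 2. The server sets $\bar g_t=\frac1N\sum_i\hat g_t^{(i)}$ and $\theta_{t+1}=\theta_t-\eta_t\bar g_t$.

**Lemma 2 (Convergence).** *Let Assumption 1 hold.*

*(a) Under Assumption 2, Algorithm 1 with the constant step $\eta=\sqrt{2ND/(\rho\nu d\sigma^2T)}$ satisfies, as $T\to\infty$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|\le\big(1+O(T^{-1/8})\big)\Big(\frac{2\nu Dd\sigma^2}{\rho NT}\Big)^{1/4}.$$
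*The implied constant depends only on $\mathcal L,\nu,D,d,\sigma,N$.*

*(b) In the setting of (1), fix $\varepsilon>0$, take $\eta_t=(1+\varepsilon)/(\rho t)$, and project the iterates onto $[-1,1]$. Then*
$$\limsup_{T\to\infty}\ \sup_{\theta^*,P}NT\,\mathbb E|\nabla F(\theta_T)|^2\le(1+\varepsilon)/\rho .$$

The proof is in Appendix B. The leading term in (a) is the usual guarantee for uncompressed SGD with $\rho N$ clients, and no truncation bias remains. The reason is that (6) ties the drift of the algorithm to its noise. A law $P$ that increases the second moment of the messages also increases the guaranteed drift, so one step size serves all of $\mathcal P$.

## IV. Optimal Design of the Quantizer

### A. Optimal Design for Any Number of Levels

Define
$$\boxed{\ \rho_s=\sup\{\rho(\mathcal L):\ |\mathcal L|\le s+1,\ a(\mathcal L)>0\}\ }$$
This is an optimization over at most $s$ real parameters. No other protocol improves on it.

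**Theorem 1.** *For all $N\ge1$ and $s\ge1$, we have $\mathcal R_s=1/\rho_s$. The value is unchanged if $\mathcal P$ is restricted to laws with a smooth density that decreases on $(0,\infty)$.*

The proof is in Appendix D. The lower bound covers encoders that are neither monotone nor symmetric, as well as servers that try to learn the noise law from the messages.

### B. Explicit Designs

The next lemma gives a closed-form guarantee with one rounding term and one truncation term.

**Lemma 3.** *If $\mathcal L$ is symmetric and its gaps are at most $2$, then $a(\mathcal L)\ge2-\delta$, where*
$$\delta=\frac{\int_{-M}^Mv\varphi+4\varphi(M)/M}{\int_{-M}^M\varphi}. \tag{7}$$

The proof is in Appendix C. Although the noise may sit exactly where the rounding variance $v$ is largest, only the Gaussian average of $v$ is paid. The curve $\mathcal T$ compensates by being steeper at those points.

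**Theorem 2.** *(a) $\rho_1=1/3$. It is attained by the output levels $\pm1/\sqrt3$ and the curve*
$$\boxed{\ \mathcal T(x)=\frac x2-\frac{x^3}{18}\ \ \text{for }|x|\le\sqrt3\ }$$
*extended by constants outside this interval.*

*(b) With $n(\tau)=1-(1+\tau)e^{-\tau}$,*
$$\rho_2=\max_{\tau>0}\frac{4n(\tau)^2}{\tau^2-2n(\tau)}\approx0.596 .$$

*(c) As $s\to\infty$,*
$$\boxed{\ \rho_s=1-\frac{\sqrt3\,\pi+o(1)}{s^2}\ }$$
*This is attained by $M=\sqrt{5\ln s}$ and levels with point density proportional to $\varphi^{1/3}$.*

The proof is in Appendix E.

### C. Comparison With Other Quantization Schemes

**Hard Truncation.** The quantizer of [1] clips to $[-\alpha,\alpha]$ and rounds on a level set with $M=\alpha$. Take $\sigma=1$, and suppose that $P$ has no atom at $\pm\alpha$. At the optimum, the mean update has slope $\mu=P(|\xi|<\alpha)$. Let $S_0$ be the second moment of one quantized gradient there.

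With steps $\kappa/t$ and $2\kappa\mu>1$, the classical asymptotic variance of SGD is $\kappa^2S_0/(N(2\kappa\mu-1))$ [17]. Even when $\kappa$ is tuned to $P$, the efficiency is therefore $\mu^2/S_0$. Let $\rho_s^{\rm hard}$ be the supremum of $\inf_P\mu^2/S_0$ over symmetric level sets with at most $s+1$ points.

**Theorem 3.** *We have $\rho^{\rm hard}_1=4/27$ and*
$$1-\rho_s^{\rm hard}=(1+o(1))\frac{(\ln s)^2}{s^2}.$$
*With asymmetric levels, the loss is still at least $(\frac12-o(1))(\ln s)^2/s^2$. For a given threshold $\alpha$, the worst-case efficiency is at most $(1-\alpha^{-2})_+^2$.*

The proof is in Appendix F, and its unfavorable laws have at most three atoms. Thus hard truncation multiplies the loss by a factor of order $b^2$. The Laplace-tuned threshold of [1] is $O(\ln s)$, so its worst-case loss is $\Omega(b^{-2})$, compared with $\Theta(4^{-b})$ in Theorem 2.

**Quantization With Known Noise.** For standard Gaussian noise, the Fisher information in a message is one minus the minimum mean squared error of recovering the noise from it. The best loss is then $(\sqrt3\pi/2+o(1))/s^2$, by the Panter–Dite formula [15]. Stochastic rounding is known to double high-resolution distortion [16]. Theorems 1 and 2 show that this factor of two is exactly the price of protecting a fixed encoder against all of $\mathcal P$. Asymptotically, it amounts to half a bit.

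## V. Numerical Evaluation

Table I evaluates the formulas above. It does not report training experiments.

**Table I. Worst-case efficiency over $\mathcal P$.**

| Levels | Algorithm 1 | Threshold of [1] |
|---|---|---|
| 2 ($b=1$) | $1/3$ (optimal) | $0$ |
| 3 | $\approx0.596$ (optimal) | $0$ |
| 4 ($b=2$) | $\ge0.731$ | $\le0.142$ |
| 8 ($b=3$) | $\ge0.889$ | $\le0.648$ |
| 16 ($b=4$) | $\ge0.967$ | $\le0.839$ |

The last column applies Theorem 3 to the threshold $\alpha=3\gamma\ln(1+\sqrt6s/9)$ of [1], with the unit-variance Laplace scale $\gamma=1/\sqrt2$. It measures the robustness of that design, not its performance under Laplace noise.

For $b=2$, take $\mathcal L=\{\pm0.45,\pm1.55\}$ and try $a=1.71$ in (2). The solution reaches $0.45$ at $x_0\approx0.49125$. After that, $y'=x+1-Ce^{x-x_0}$ with $C\approx0.65567$. This vanishes before $x=\sqrt{M^2+a}\approx2.02793$, so the solution turns back below $M$. By Appendix A, $a(\mathcal L)>1.71$.

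For $b=3$ and $b=4$, we use Lemma 3 with equally spaced levels, taking $M=2.6$ and $M=3$ respectively. For gap $\Delta$, the Fourier series of the periodic extension of $v$ gives $\int v\varphi\le\frac{\Delta^2}6(1+e^{-2\pi^2/\Delta^2})$. Hence $\delta<0.114$ and $\delta<0.0327$.

## VI. Conclusion

For symmetric noise of bounded variance, soft truncation along the curve (2), followed by stochastic rounding and averaging, is asymptotically minimax on quadratic objectives among protocols with a fixed encoder. Four bits retain more than 96% of the efficiency of uncompressed SGD for every such noise law. For non-convex objectives we have proved only the upper bound. Encoders with memory or shared randomness are outside the scope of the lower bound.

## Appendix

### A. Proof of Lemma 1

Extend $h$ by $M^2$ outside $[-M,M]$, so that it is bounded and Lipschitz. For $a\ge-h(0)$, let $y_a$ solve (2), and let $x_a$ be the first nonnegative zero of $y_a'$. Since $h\le M^2$, we have $x_a\le\sqrt{M^2+a}$.

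For $x\ge x_a$, the constant $y_a(x_a)$ is a supersolution of (2). Therefore
$$H(a):=y_a(x_a)=\max_{x\ge0}y_a(x).$$
The maximum is attained in $[0,\sqrt{M^2+a}]$, so $H$ is continuous. Also $H(-h(0))=0$, and $H(a)\ge a^{3/2}/3$ for $a>0$. Hence $H(a)=M$ for some $a$, which can be chosen above any value at which $H<M$.

Fix such an $a$ and put $\alpha=x_a$. Equation (2) gives $\alpha^2=M^2+a$. The extended curve is $C^1$. Inequality (3) is an equality for $|x|\le\alpha$, and elsewhere it reads $x^2\ge\alpha^2$.

Write $p=p_{\mathcal L}$ and $\zeta=h'(y)$. Then $2p'=-\zeta p$ almost everywhere on $(-\alpha,\alpha)$. By convexity, $h(\chi)\ge h(y)+\zeta(\chi-y)$. Thus the left side of (4) is at most
$$a+\int_{-\alpha}^{\alpha}\big(2(\chi-y)'-\zeta(\chi-y)\big)p=a+2\big[(\chi-y)p\big]_{-\alpha}^{\alpha}\le a,$$
because $y(\pm\alpha)=\pm M$. If two values of $a$ had the stated property, testing the curve of each against the density of the other would show that they are equal. ∎

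### B. Proof of Lemma 2

Replacing $F$ by $F/\sigma$, we may take $\sigma=1$. No constant below depends on $P$. Define
$$m(z)=\mathbb E\,\mathcal T(z+\xi),\qquad S(z)=\mathbb E\,\mathcal Q_{\lambda\mathcal L}[\mathcal T(z+\xi)]^2,$$
and put $S_0=S(0)$ and $A=(S_0+\rho)/2$. Then $\rho/2\le A\le C$.

The function $m$ is odd, nondecreasing and Lipschitz. The functions $S$ and $\tilde h\circ\mathcal T$ are Lipschitz, and symmetry gives $\mathbb E\tilde h(\mathcal T(\xi))=S_0$. Since $\mathbb E(z+\xi)^2\le1+z^2$, inequality (6) yields $m'(z)\ge A-C|z|$ for $|z|\le1$. Consequently, for all small $r>0$ and all $z$,
$$zm(z)\ge(1-Cr)A\min(z^2,r|z|),\quad m(z)^2\le Czm(z),\quad S(z)\le S_0+C|z|. \tag{8}$$

**Part (a).** Let $r=\eta^{1/4}$, write $z=\nabla F(\theta_t)$, and put $H_t=\sum_j\min(z_j^2,r|z_j|)$. Smoothness and independence across clients give
$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\eta\sum_jz_jm(z_j)+\frac{\nu\eta^2}2\sum_j\Big(m(z_j)^2+\frac{S(z_j)}N\Big).$$
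Use (8), the bound $\sum_j|z_j|\le dr+H_t/r$, and $\eta/r=r^3$. This gives
$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-(1-O(r))\eta AH_t+\frac{\nu\eta^2d}{2N}(S_0+Cr).$$
The step was chosen so that $D/(\eta T)=\nu\eta d\rho/(2N)$. Summing over $t$ and dividing by $\eta TA$ therefore gives
$$\frac1T\sum_t\mathbb EH_t\le(1+O(r))\frac{\nu\eta d}N .$$
Finally, $H_t\ge\min(\|z\|^2,r\|z\|)$, so $\|z\|\le\sqrt{H_t}+H_t/r$. By Jensen's inequality, the average of $\mathbb E\|z\|$ is at most $(1+O(r))\sqrt{\nu\eta d/N}$. This is the claim, since $r=O(T^{-1/8})$.

**Part (b).** Put $\kappa=(1+\varepsilon)/\rho$ and $z_t=\theta_t-\theta^*\in[-2,2]$. Then $|z_{t+1}|\le|z_t-\kappa\bar g_t/t|$. By (8), $zm(z)\ge cz^2$ on $[-2,2]$ for some $c>0$.

Choose an even $n\ge4$ with $nc\kappa\ge4$. Since $\bar g_t$ is bounded, Taylor's formula and Young's inequality give
$$\mathbb Ez_{t+1}^n\le\Big(1-\frac4t\Big)\mathbb Ez_t^n+C\big(t^{-2}\mathbb Ez_t^{n-2}+t^{-n}\big)\le\Big(1-\frac3t\Big)\mathbb Ez_t^n+C't^{-3}.$$
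By induction, $\mathbb Ez_t^n=O(t^{-2})$ uniformly in $\theta^*$ and $P$.

Next, (8) implies
$$zm(z)\ge(1-Cr)Az^2-C_rz^n,\qquad \mathbb E_t\bar g_t^2\le S_0/N+C|z_t|.$$
Fix $r$ so small that $2\kappa CrA\le\varepsilon/2$ for all $P$, and put $\beta=\kappa S_0+\varepsilon/2$. Since $2\kappa A=1+\varepsilon+\kappa S_0$, we obtain
$$\mathbb Ez_{t+1}^2\le\Big(1-\frac{1+\beta}t\Big)\mathbb Ez_t^2+\frac{\kappa^2S_0/N+o(1)}{t^2}.$$
Beyond a time that does not depend on $\theta^*$ or $P$, the sequence $w_t=t\,\mathbb Ez_t^2$ therefore satisfies
$$w_{t+1}-\kappa/N\le(1-\beta/t)(w_t-\kappa/N).$$
As $\beta\ge\varepsilon/2$, the positive part of $w_t-\kappa/N$ tends to zero uniformly. ∎

### C. Proof of Lemma 3

We construct the inverse of a curve that satisfies (3). On $[0,M]$, put
$$w(u)=\frac1{2\varphi(u)}\int_0^u(\delta-v)\varphi,\qquad X(u)=u+w(u).$$
Then $2w'=2uw+\delta-v$, and (7) gives $w(M)=1/M$. For $u>0$,
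$$2\varphi(u)w(u)=\frac{2\varphi(M)}M+\int_u^M(v-\delta)\varphi\ge-\frac{\delta\varphi(u)}u .$$
Hence $2w'\ge-v\ge-1$, and so $X'\ge1/2$. Using $1/(1+w')\ge1-w'$, we get
$$\frac2{X'}\ge2-\delta+v-2uw\ge2-\delta+h(u)-X^2.$$
Let $\chi=X^{-1}$ on $[0,X(M)]$. Extend it by $M$, and then to an odd function. It is Lipschitz, and it satisfies (3) almost everywhere with constant $2-\delta$. Beyond $X(M)$ this holds because $X(M)^2\ge M^2+2$. Now apply (4). ∎

### D. Proof of Theorem 1

Lemma 2(b) gives $\mathcal R_s\le1/\rho_s$. For the converse, fix an encoder and discard the symbols with $W_k=0$ almost everywhere. For an integrable $f$, write $(Wf)_k=\int W_kf$.

Let $\mathcal D$ be the convex set of smooth even densities that have finite variance, finite Fisher information, and $p'<0$ on $(0,\infty)$. Let $\mathcal D_1$ consist of those with variance below one. For a vector $c$ of reconstruction values, put $\psi_c=\sum_kc_kW_k$ and
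$$G(c,p)=-2\,c\cdot Wp'-\sum_kc_k^2(Wp)_k .$$
Let $E$ be the linear space of those $c$ for which $\psi_c$ is odd almost everywhere.

**Step 1: $\inf_{p\in\mathcal D_1}G(c,p)\le\rho_s$ for each $c\in E$.**

Suppose that the infimum is $\rho>0$. The convex set $\{(\operatorname{Var}p,G(c,p)):p\in\mathcal D\}$ misses $(-\infty,1)\times(-\infty,\rho)$, and it contains points with variance below one. Separation gives $\beta\ge0$ such that
$$G(c,p)+\beta\operatorname{Var}p\ge\rho+\beta\qquad\text{for all }p\in\mathcal D.$$
We have $\beta>0$, because $G(c,p)\le2\|\psi_c\|_\infty\|p'\|_1$ and this bound tends to zero for wide Gaussians.

For this step only, replace $W_k(x)$ by $W_k(\beta^{-1/4}x)$ and $c$ by $\beta^{-1/4}c$. A change of variables gives
$$G(c,p)+\operatorname{Var}p\ge(\rho+\beta)/\sqrt\beta\ge2\sqrt\rho\qquad\text{for all }p\in\mathcal D. \tag{9}$$

Let $M=\operatorname{ess\,sup}|\psi_c|$, which is positive since $\rho>0$. Clip the values $c_k$ to $[-M,M]$. As $\psi_c$ is odd, the clipped values include $\pm M$, so they form a level set $\mathcal L$ with at most $s+1$ points.

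No $c_k$ lies strictly between consecutive levels $l,l'$. Hence $\sum_kW_k(c_k-l)(c_k-l')\ge0$, which gives
$$\sum_kc_k^2W_k\ge\psi_c^2+v(\psi_c)\quad\text{almost everywhere}.$$

Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, and put $p=p_{\mathcal L}*\varphi_\tau$ and $\chi=\psi_c*\varphi_\tau$. Since $p_{\mathcal L}$ is a mixture of centered uniform laws, $p\in\mathcal D$. Symmetry and Jensen's inequality give
$$G(c,p)\le\int\big(-2\psi_cp'-h(\psi_c)p\big)\le\int\big(2\chi'-h(\chi)\big)p_{\mathcal L}.$$
By (4) and (9), $2\sqrt\rho\le a(\mathcal L)+\tau^2$. Letting $\tau\to0$ yields $\rho\le\rho_s$.

**Step 2: one density is unfavorable for all $c\in E$.**

Fix $\varepsilon\in(0,1)$, and let $p_0$ be the $N(0,1/2)$ density. By Cauchy–Schwarz, $G(c,p_0)$ is at most the Fisher information of $p_0$, which is $2$. Step 1 therefore gives
$$\inf_{f\in\mathcal D_1}G\big(c,(1-\varepsilon)f+\varepsilon p_0\big)\le\rho_s+2\varepsilon\qquad\text{for all }c\in E.$$
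Fan's theorem [18] allows a maximum and an infimum to be exchanged when the function is continuous and concave on a compact convex set in the first variable, and affine on a convex set in the second. Apply it to the ball $\{c\in E:|c|\le K\}$. We obtain $p\in\mathcal D_1$ with $p\ge\varepsilon p_0$ and $G(c,p)\le\rho_s+3\varepsilon$ on that ball.

When $|c|=K$,
$$G(c,p)=2G(c/2,p)-\frac12\sum_kc_k^2(Wp)_k\le2(\rho_s+3\varepsilon)-\frac{\varepsilon K^2}2\min_k(Wp_0)_k .$$
Choose $K$ in advance so that the right side is negative. Since $G(0,p)=0$, concavity makes $G$ negative outside the ball. Thus $G(c,p)\le\rho_s+3\varepsilon$ on all of $E$.

**Step 3: a least favorable subfamily.**

We use Stein's idea [19] of varying the unknown noise law together with the parameter. Let $\mathcal U$ be the space of smooth even functions with zero integral and compact support in $\mathbb R\setminus\{0\}$.

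A vector $c$ is orthogonal to $W\mathcal U$ exactly when the even part of $\psi_c$ is constant almost everywhere, that is, when $c\in E+\mathbb R\mathbf 1$. For $c\in E$, we have $G(c+t\mathbf1,p)=G(c,p)-t^2$. Finite-dimensional least-squares duality therefore gives
$$\min_{u\in\mathcal U}\sum_k\frac{(Wp'+Wu)_k^2}{(Wp)_k}=\max_{c\perp W\mathcal U}G(c,p)\le\rho_s+3\varepsilon. \tag{10}$$

Fix a minimizer $u$. Consider the instances with optimum $\theta^*=\vartheta$ and noise density $p+\vartheta u$, where $|\vartheta|\le r$. For small $r\le1$, these densities lie in $\mathcal D_1$ and are at least $p/2$. When the server broadcasts $\theta$, a client sends $k$ with probability
$$\int W_k(x)\,(p+\vartheta u)(x-\theta+\vartheta)\,dx .$$
These probabilities are positive and continuously differentiable. Let $J(\theta,\vartheta)$ be their Fisher information about $\vartheta$.

The function $J$ is continuous, and $J(0,0)$ is the left side of (10). After shrinking $r$, we have $J\le\rho_s+4\varepsilon$ whenever $|\theta|\le2r$ and $|\vartheta|\le r$. For every $\theta$, Cauchy–Schwarz gives
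$$J(\theta,\vartheta)\le\int\frac{(p'+\vartheta u'+u)^2}{p+\vartheta u}\le C.$$

**Step 4: the sequential bound.**

Give $\vartheta$ the prior density $r^{-1}\cos^2(\pi\vartheta/(2r))$ on $[-r,r]$, whose Fisher information is $\pi^2/r^2$. Put $B_t=\mathbb E(\theta_t-\vartheta)^2$, so that $\Pr(|\theta_t|>2r)\le B_t/r^2$.

The van Trees inequality [20] bounds the reciprocal of the Bayes risk by the prior information plus the expected information in the data. Here the data are the messages and the server's random seed. As in [10], information adds over the conditional laws of successive messages. Hence
$$\frac1{B_T}\le\frac{\pi^2}{r^2}+N\sum_{t<T}\Big(\rho_s+4\varepsilon+\frac{CB_t}{r^2}\Big).$$
If $B_t\not\to0$, then $\limsup NTB_T=\infty$. Otherwise this inequality gives $\liminf NTB_T\ge1/(\rho_s+4\varepsilon)$. The worst-case risk is at least $B_T$, and $\varepsilon$ is arbitrary, so $\mathcal R_s\ge1/\rho_s$. Only densities in $\mathcal D_1$ were used, which proves the second claim. ∎

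### E. Proof of Theorem 2

**Part (a).** Here $h\equiv M^2$, so $2y=\alpha^2x-x^3/3$ and $M=\alpha^3/3$. Thus $a=\alpha^2-\alpha^6/9$. Its maximum is $2/\sqrt3$, attained at $\alpha^2=\sqrt3$. Rescaling by $\lambda=3^{-1/4}$ gives the stated quantizer.

**Part (b).** For the levels $\{-M,c,M\}$, the convex function $u^2+v(u)$ dominates both of its affine pieces, $(M+c)u-Mc$ and $(c-M)u+Mc$. Evaluating the first at $|u|$ and the second at $-|u|$ gives $h(u)\ge M|u|$, with equality when $c=0$. The same inequality holds for two levels. By (3) and (4), lowering $h$ cannot lower $a$, so we may take $c=0$.

Put $k=M/2$ and $\tau=k\alpha$. On $(0,\alpha)$ we have $y''=ky'-x$, with $y'(\alpha)=0$. Hence
$$a=2y'(0)=2\int_0^\alpha xe^{-kx}dx=2n(\tau)/k^2 .$$
The relation $\alpha^2=M^2+a$ becomes $4k^4=\tau^2-2n(\tau)$. The right side is positive for every $\tau>0$, and reversing the calculation shows that every $\tau>0$ occurs. Substituting into $a^2/4$ gives the formula.

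**Part (c), achievability.** Let $\Gamma=\int_{\mathbb R}\varphi^{1/3}$, so that $\Gamma^3=6\sqrt3\pi$. Take $M=\sqrt{5\ln s}$, and divide $[-M,M]$ into $s$ cells with equal integrals of $\varphi^{1/3}$.

The gaps are $O(s^{-1/6})$, so $\varphi$ varies by a factor $1+o(1)$ on each cell, uniformly over cells. A cell of length $\Delta$ has $\int v=\Delta^3/6$. Therefore
$$\int_{-M}^M v\varphi\le(1+o(1))\,\frac s6\Big(\frac\Gamma s\Big)^3 .$$
Since $\varphi(M)=O(s^{-5/2})$, Lemma 3 gives $2-a\le(\sqrt3\pi+o(1))/s^2$.

**Part (c), converse.** Take level sets with $\rho(\mathcal L)\ge\rho_s-s^{-3}$, so that $a\to2$. By (5), their curves $y$ converge to the identity in $L^2(\varphi)$. They are monotone, so the convergence is locally uniform. Then (3) gives $y'\ge1-o(1)$ on compact sets.

Fix $R>0$, and let $X=y^{-1}$ on $[-R,R]$. We have $X'\le1+o(1)$ and $\int_{-R}^RX'\to2R$, so $X'\to1$ in $L^1$. The density $\varphi(X)X'$ of $y(Z)$ thus converges to $\varphi$ in $L^1[-R,R]$.

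Fix $\varepsilon>0$, and add to $\mathcal L$ a uniform grid on $[-R,R]$ with $\lceil\varepsilon s\rceil$ cells. The new variance function satisfies $\tilde v\le v$, and $\tilde v=O(s^{-2})$ on $[-R,R]$. This interval now contains $n\le(1+\varepsilon)s+2$ cells. Let $\Delta_k$ be their lengths and $\varphi_k$ the minima of $\varphi$ on them. By (5) and Hölder's inequality,
$$2-a\ge\int_{-R}^R\tilde v\varphi-o(s^{-2})\ge\frac16\sum_k\varphi_k\Delta_k^3-o(s^{-2})\ge\frac{\big(\sum_k\varphi_k^{1/3}\Delta_k\big)^3}{6n^2}-o(s^{-2}).$$
The last sum tends to $\int_{-R}^R\varphi^{1/3}$. Letting $R\to\infty$ and $\varepsilon\to0$ gives $\liminf s^2(2-a)\ge\Gamma^3/6=\sqrt3\pi$. Both directions now follow from $1-a^2/4\sim2-a$. ∎

### F. Proof of Theorem 3

For $x\ge1$, let $P_x\in\mathcal P$ put mass $1/(2x^2)$ at each of $\pm x$ and the remaining mass at $0$.

If $\alpha<1$, then $P_1$ gives efficiency zero. Otherwise, letting $x\downarrow\alpha$ shows that the worst-case efficiency is at most $(1-\alpha^{-2})^2$. With two levels, $S_0=\alpha^2$, and Chebyshev's inequality shows that the worst case is exactly $(1-\alpha^{-2})_+^2/\alpha^2$. Its maximum is $4/27$, attained at $\alpha^2=3$.

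**Lower bound on the loss.** Suppose that the worst-case efficiency is $1-\varepsilon$, where $\varepsilon\le(\ln s)^2/s^2$. The preceding bound gives $\alpha^2\ge1/\varepsilon$.

For $1\le x<\alpha$, the law $P_x$ has $\mu=1$ and $S_0\ge1+(v(x)+v(-x))/(2x^2)$. Hence $v(x)\le\omega x^2$ for $1\le|x|\le\alpha$. Here $\omega=\varepsilon/(1-\varepsilon)$ for symmetric levels, and $\omega=2\varepsilon/(1-\varepsilon)$ in general.

Add the levels $\pm1$, which can only reduce $v$. Evaluating $v$ at the midpoint of a cell $[l,l']\subset[1,\alpha]$ gives $\ln(l'/l)\le2\operatorname{artanh}\sqrt\omega$. The corresponding bound holds on $[-\alpha,-1]$. Summing over at most $s+2$ cells,
$$2(s+2)\operatorname{artanh}\sqrt\omega\ge2\ln\alpha\ge\ln(1/\varepsilon)\ge(2-o(1))\ln s .$$
Thus $\omega\ge(1-o(1))(\ln s)^2/s^2$, which proves both lower bounds.

**Upper bound on the loss.** Take $\alpha=s$ and $c=1/\ln s$. Use the levels $c\sinh t_k$, where $t_0,\dots,t_s$ are equally spaced between $\pm\operatorname{arsinh}(s/c)$. Their spacing is $\tau=(2+o(1))(\ln s)/s$.

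The cell containing $x$ has length at most $\tau e^\tau\sqrt{c^2+x^2}$. For every $P\in\mathcal P$, it follows that
$$S_0\le1+\tfrac14\tau^2e^{2\tau}(1+c^2),\qquad \mu\ge1-s^{-2}.$$
Therefore $\mu^2/S_0\ge1-(1+o(1))(\ln s)^2/s^2$. ∎
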